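# The Exact Price of Delayed Composite Anonymous Feedback in Bandits with One Good Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with delayed composite anonymous feedback (SDCAF), in which an adversary spreads each reward over $d$ rounds and the player sees only the total paid in each round. The known regret bounds are a multiple of the undelayed rate plus a term nearly linear in $d$. We show that the multiple hides the main cost of the delay. Take $K$ Bernoulli arms, one with mean $(1+\Delta)/2$ and the others with means at most $(1-\Delta)/2$. As $(d-1)\Delta\to0$, the minimax regret at long horizons is

$$\frac{K-1}{2\Delta}+(1+o(1))\,\frac{(9K(K-1)^2)^{1/3}}{4}\cdot\frac{(d-1)^{2/3}}{\Delta^{1/3}}.$$

The first term is the optimum without delay. One round of anonymous delay can therefore add $T^{1/6-o(1)}$ regret over $T$ rounds, on instances where a time-stamped delay adds $o(1)$. We construct a player and an adversary that match in the second term, including its constant, for every $K$.

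## 1 Introduction

The multi-armed bandit is the basic model of learning from the consequences of one's own decisions. In applications these consequences often arrive late. If rewards are stochastic and carry time stamps, lateness is cheap. Any algorithm can be converted into one that tolerates independent delays of at most $d-1$ rounds, and its regret grows by at most $d-1$ times the sum of the gaps [4, Theorem 6].

Pike-Burke et al. [2] removed the time stamps, so that the player sees only the sum of whatever arrives in a round. Cesa-Bianchi et al. [3] allowed each non-stochastic loss to be split adversarially over $d$ rounds. Garg and Akash [1] combined stochastic rewards with adversarial splitting in the SDCAF model and proved a regret bound of $O(\sqrt{KT\log K}+Kd\log T)$. The form of this bound suggests that delay is still cheap. We ask whether it can be sharpened, as in [4], to the *undelayed optimum* of a given family of instances plus $O(Kd\,\mathrm{polylog}\,T)$.

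Consider a trial of $K$ treatments, one of which is slightly better than the rest. An optimal undelayed design always gives the treatment that currently looks best, so it changes treatment very often. If benefits carry over between periods, each change lets a little of one treatment's benefit be credited to another. The designer can accept these errors, or change less often and spend more time on treatments that already look worse. We show that both choices are expensive, and we find the best compromise.

Our results concern the family with one good arm, which underlies the usual $\sqrt{KT}$ lower bound. Theorems 1 and 2 determine its minimax SDCAF regret to second order. The excess over the undelayed optimum has order $(d-1)^{2/3}\Delta^{-1/3}$, which can be as large as $T^{1/6}/(\ln T)^{1/3}$ when $d=2$. The sharpening above is therefore impossible. More generally, a guarantee within a factor $1+\gamma$ of the undelayed optimum needs a delay term of order at least $(d-1)/\sqrt\gamma$. This is consistent with [1], whose leading term has enough slack to absorb the excess.

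### 1.1 Related Work

Later work on composite anonymous feedback removes the need to know the delay [5] and treats submodular rewards [6]. Like [1, 2], it bounds the order of the regret. We know of no earlier second-order lower bound for this model.

The closest idea is due to Wan et al. [7]. They use adaptive delays to conceal differences between arms from a player who switches often. Combining this with the multi-scale random walk of [8], they obtain regret $\tilde\Omega(T^{2/3})$ for adversarial losses. Our adversary also penalizes switching, but it works with i.i.d. rewards and has to attain a sharp constant.

Without delay, the myopic rule is Bayes optimal for one good arm among identical bad ones [9, 10]. Kobzar and Kohn [11] give small-gap asymptotics for two arms, and Bubeck et al. [12] study bounded regret when the best mean and the gap are known. We do not claim the first-order term as new. The exponent $2/3$ is related to the cube-root law for hysteresis under small switching costs [13].

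## 2 Problem Definition

There are $K\ge2$ arms with means $\mu_1,\dots,\mu_K$. In round $t=1,\dots,T$ the player pulls an arm $A_t$, which generates a fresh reward $R_t\sim\mathrm{Bernoulli}(\mu_{A_t})$. An adversary pays $R_t$ in nonnegative parts during rounds $t,\dots,t+d-1$. The player observes only the total $X_t$ paid in round $t$.

As in [6, 7], the adversary is adaptive. It may use the instance, private randomness and everything that has happened so far, but not future rewards. The bias estimates of [1] hold for every splitting, so they cover such adversaries. The regret is

$$\mathcal R_T=\mathbb E\sum_{t\le T}\big(\max_i\mu_i-\mu_{A_t}\big).$$

For $\Delta\in(0,1)$, put

$$p=\frac{1+\Delta}2,\qquad q=\frac{1-\Delta}2,\qquad \lambda=\ln\frac pq,\qquad b=d-1,\qquad \varepsilon=b\Delta .$$

We consider the instances in which one arm, the *good* arm, has mean $p$ and all the others have means at most $q$. The player knows $K,\Delta,d$ and $T$. Let $\mathcal R^*_T(d)$ be the infimum over randomized players of the supremum of $\mathcal R_T$ over these instances and all adversaries. The case $d=1$ is the ordinary bandit. Define

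$$\Gamma=c_K\,b^{2/3}\Delta^{-1/3},\qquad c_K=\tfrac14\big(9K(K-1)^2\big)^{1/3}.$$

The letter $C$ denotes a positive constant that depends only on $K$ and may change between occurrences. Constants in $O(\cdot)$ and $\Theta(\cdot)$ also depend only on $K$. We use $2\Delta\le\lambda\le2\Delta/(1-\Delta^2)$ throughout.

## 3 Algorithms

Algorithm 1 is a strategy for the player and Algorithm 2 is a strategy for the adversary. We describe the idea of each before analysing it.

Algorithm 1 never attributes a reward to an arm. It keeps one running score, which drifts up on the good arm and down on the others. It moves to the next arm whenever the score reaches a prescribed new low. The first $K$ phases have increasing depths, which keeps the evidence against the different arms evenly staggered.

> **Algorithm 1: Staggered rotation (player)**
>
> **Input:** integer depths $H_1,H_2,\ldots>b$. Put $u_k=H_1+\dots+H_k$ and $u_0=0$.
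>
> **Initialization:** choose an arm uniformly at random.
>
> **For** phases $k=1,2,\dots$
>
> **Step 1.** Pull the current arm until $\hat S_t=\sum_{n\le t}(2X_n-1)$ is at most $-u_k$.
>
> **Step 2.** Move to the next arm in cyclic order.

Algorithm 2 keeps unpaid rewards in a queue. It slowly lengthens the queue on the good arm, which makes that arm look worse. It slowly shortens the queue on the other arms, which makes them look better.

> **Algorithm 2: Stall and skip (adversary)**
>
> **Input:** the good arm $i$ and a rate $\eta\in(0,1/2]$. All other arms have mean $q$.
>
> **Initialization:** an empty first-in, first-out queue. Rewards leave the queue when paid.
>
> **For** rounds $t=1,2,\dots$
>
> **Step 1.** Let $D$ be the queue length, and then append $R_t$. The head is $R_n$, where $n=t-D$.
>
> **Step 2.** Apply the case that holds.
> - If $A_n=i$ and $D<b$, pay nothing with probability $\eta\Delta/p$, and otherwise pay $R_n$.
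> - If $A_n\ne i$ and $D>0$, pay $R_n$. If $R_n=0$, also pay $R_{n+1}$ with probability $\eta\Delta/(p\,\mu_{A_{n+1}})$.
> - Otherwise pay $R_n$.

The queue length between rounds never exceeds $b$, so for small $\Delta$ this is a valid adversary. It pays every reward in one piece. If its coins are drawn in advance, the delay of $R_t$ is determined as soon as $A_t$ is chosen, before $R_t$ is seen.

### 3.1 Regret Analysis for Algorithm 1

We let the algorithm run forever, which can only increase its regret. A phase is *good* if it uses the good arm, and *bad* otherwise. Let $\tau_k\le\infty$ be the last round of phase $k$, with $\tau_0=0$. Define the true score $S_t=\sum_{n\le t}(2R_n-1)$ and the carry-over $Q_k=S_{\tau_k}+u_k$.

**Lemma 1.** *Condition on the initial arm and on everything up to $\tau_{k-1}<\infty$.*

*(a) If phase $k$ is good, then*
$$\mathbb P(\tau_k<\infty)\le e^{-\lambda(H_k-b)},\qquad \mathbb E[Q_k;\tau_k<\infty]\le b\,e^{2\lambda b}e^{-\lambda(H_k-b)}.$$

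*(b) If phases $k,\dots,n$ are bad, their total expected regret is at most $Q_{k-1}+H_k+\dots+H_n$.*

**Choice of $H_k$.** For $d=1$ we take $H_k=1$. For $d\ge2$ we take

$$H_k=m\min(k,K),\qquad m=\left\lceil\left(\frac{3b}{K(K-1)^2\Delta^2}\right)^{1/3}\right\rceil .$$

This balances a misattribution cost $b/(2\Delta m)$ against a cost $K(K-1)^2\Delta m^2/12$ of switching late.

**Theorem 1.** *For $d=1$, Algorithm 1 has regret at most $(K-1)/(2\Delta)$. For $d\ge2$ and $\varepsilon\le1/C$, against every adversary and at every horizon,*

$$\mathcal R_T\le\frac{K-1}{2\Delta}+(1+C\varepsilon^{1/3})\,\Gamma .$$

Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.2 Regret Analysis for Algorithm 2

Fix a deterministic player. Under Algorithm 2 each $X_t$ is $0$ or $1$. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$, and let $\mathbb P_i$ be the law of the game when arm $i$ is good. Let $\mathbb P_0$ be the law under which the $X_t$ are i.i.d. $\mathrm{Bernoulli}(q)$.

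When we consider round $t$, a function $Z$ of the observed history stands for its value before that round. We write $\delta Z$ for its increment during the round, and $\mathsf D_jZ=\mathbb E_j[\delta Z\mid\mathcal F_{t-1}]$.

**Lemma 2.** *Let $d\ge2$, $\varepsilon\le1/C$ and $\varepsilon\le\eta\le1/2$. For each arm $i$ there are functions $x_i,\ell_i\in[0,1]$ and $\beta_i\in[0,b]$ of the observed history, with $\ell_i=\beta_i=0$ initially, such that*

$$\mathbb P_i(X_t=1\mid\mathcal F_{t-1})=q+\Delta x_i .$$

*With $\zeta_i=x_i(1-x_i)$, the following hold for all $j\in\{0,\dots,K\}$.*

*(a) $\eta\ell_i\le x_i$ and $\eta(1-\ell_i)\le1-x_i$.*

*(b) $|\delta\ell_i|\le C\Delta\zeta_i$ and $|\mathsf D_j\ell_i|\le(1+C\eta)\,2\Delta\zeta_i/b$.*

*(c) $|\delta\beta_i|\le Cb\Delta$ and $\big|\mathsf D_j\beta_i-\Delta(\mathbf 1\{A_t=i\}-x_i)\big|\le Cb\Delta^2x_i$.*

In effect, the adversary replaces the indicator $\mathbf 1\{A_t=i\}$ by a fraction $x_i$. The player pays regret linearly in $x_i$ but gains information only quadratically, so fractional values are wasteful. By (a) and (b), a switch between arms has to pass slowly through such values.

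**Choice of $\eta$.** Put $\kappa=K/(K-1)$, $h=(3\varepsilon/\kappa)^{1/3}$ and $\eta=\sqrt h$. Then $\Gamma=Kh^2/(4\Delta)$.

**Theorem 2.** *Let $d\ge2$, $\varepsilon\le1/C$ and $T\ge C\Delta^{-2}\ln^2(1/\varepsilon)$. Choose the good arm uniformly at random and run Algorithm 2. Then every player, deterministic or randomized, has expected regret at least*

$$\frac{K-1}{2\Delta}+(1-C\varepsilon^{1/6})\,\Gamma .$$

The proof uses one potential function for each of the two terms. Together the theorems give the price of the delay.

**Corollary 3.** *(a) Under the conditions of Theorem 2,*
$$\mathcal R_T^*(d)-\mathcal R_T^*(1)=\big(1+O(\varepsilon^{1/6})\big)\,\Gamma .$$

*(b) If $2\le d=o(\sqrt T/\ln T)$, there is a gap $\Delta=\Theta(\ln T/\sqrt T)$ for which this difference is $\Theta\big(d^{2/3}T^{1/6}/(\ln T)^{1/3}\big)$.*

*(c) Fix $d\ge2$. If $\mathcal R_T^*(d)\le(1+\gamma)\mathcal R_T^*(1)+B_\gamma(d-1)$ for all $\Delta$ and $T$, then as $\gamma\to0$,*
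$$B_\gamma\ge(1-o(1))\sqrt{\frac{K(K-1)}{24\gamma}} .$$

Lemma 2, Theorem 2 and Corollary 3 are proved in Appendix B.

## 4 Conclusion and Future Work

We determined the second-order minimax regret of SDCAF with one good arm. On the instances of Theorem 2, the reduction of [4] handles time-stamped delays at a cost of at most $(K-1)(d-1)\Delta$, which vanishes with the gap. The cost of anonymous adversarial delays grows like $\Delta^{-1/3}$.

Our comparison is between two optima on the same family, with known best mean and known gap bound. It does not determine the second-order term of the minimax regret over all instances, which we leave open. A second question is whether a randomized player pays less against an adversary that cannot see its past actions.

## Appendix A. Regret Analysis for Algorithm 1

**Proof of Lemma 1.** By the end of round $t$, the adversary has paid at least $\sum_{n\le t-b}R_n$ and at most $\sum_{n\le t}R_n$. Hence

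$$S_t-2b\le S_{(t-b)^+}-b\le\hat S_t\le S_t. \tag{1}$$

The score $\hat S$ falls by at most $1$ per round, so $\hat S_t>-u_k-1$ for $t\le\tau_k$. Since $S_t$ is an integer,

$$S_t\ge-u_k\quad\text{for }t\le\tau_k,\qquad 0\le Q_k\le2b. \tag{2}$$

(a) Let $\rho$ be the first round of phase $k$ in which $S_t=-u_k+b$, with $\rho=\infty$ if there is none. This level lies below $-u_{k-1}$, so by (2) it is not reached before phase $k$. If $\tau_k<\infty$, then (1) gives $S_{(\tau_k-b)^+}\le-u_k+b$. Since $S$ has unit steps, it follows that $\rho\le\tau_k$.

During a good phase $e^{-\lambda S_t}$ is a martingale, because $pe^{-\lambda}+qe^{\lambda}=1$. The phase starts with $S\ge-u_{k-1}$, so optional stopping gives

$$\mathbb P(\rho<\infty)\le e^{-\lambda(H_k-b)}.$$

This proves the first claim.

Between $\rho$ and $\tau_k$, the process $1-e^{-\lambda(S_t+u_k)}$ is a nonnegative martingale by (2). It starts at a value of at most $\lambda b$. If $\tau_k<\infty$, it ends at $1-e^{-\lambda Q_k}\ge\lambda Q_ke^{-2\lambda b}$. Thus

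$$\mathbb E[Q_k;\tau_k<\infty]\le b\,e^{2\lambda b}\,\mathbb P(\rho<\infty),$$

which proves the second claim.

(b) A pull of an arm with mean $\mu\le q$ has regret $p-\mu\le1-2\mu$. The right side is the expected decrease of $S$ in that round. Apply optional stopping at $\min(\tau_n,t)$, use (2), and let $t\to\infty$. The expected regret is at most

$$S_{\tau_{k-1}}+u_n=Q_{k-1}+H_k+\dots+H_n. \qquad\blacksquare$$

**Proof of Theorem 1.** The index of the first good phase is uniform on $\{1,\dots,K\}$.

Suppose first that $b=0$ and $H_k=1$, so that $Q_k=0$. On average, $(K-1)/2$ bad phases precede the first good one. The $n$-th good phase ends with probability at most $e^{-\lambda n}$, and it is then followed by $K-1$ bad phases. By Lemma 1, the regret is at most

$$(K-1)\Big(\frac12+\frac1{e^\lambda-1}\Big)=\frac{K-1}{2\Delta}.$$

Now let $b\ge1$ and put $\theta=\lambda(m-b/K)$. For small $\varepsilon$,

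$$b/m=\Theta(\varepsilon^{2/3}),\qquad \theta=\Theta(\varepsilon^{1/3}),\qquad m\theta^2=\Theta(b). \tag{3}$$

In particular $m>b$, as Algorithm 1 requires.

If phase $k$ is good, then there are $\lceil k/K\rceil$ good phases up to and including it, and their depths sum to $km$. Given that phase $k$ is good, Lemma 1(a) therefore yields

$$\mathbb P(\tau_k<\infty)\le e^{\lambda b-\theta k},\qquad \mathbb E[Q_k;\tau_k<\infty]\le b\,e^{3\lambda b-\theta k}.$$

For each $r\in\{1,\dots,K-1\}$, with probability $1/K$ the arm of phase $n$ lies $r$ places after the good arm. In that case, the maximal stretch of bad phases containing phase $n$ begins after round $\tau_{(n-r)^+}$. Applying Lemma 1(b) to every such stretch gives

$$\mathcal R_T\le e^{3\lambda b}\Big(\frac mK\sum_{r=1}^{K-1}I_r+\frac b{K\theta}\Big),\qquad I_r=\sum_{n\ge1}\min(n,K)\,e^{-\theta(n-r)^+}. \tag{4}$$

We use the expansion $1/(e^\theta-1)=1/\theta-1/2+\theta/12+O(\theta^2)$ and the identity $\sum_{n=r}^K(K-n)(n-r)=((K-r)^3-(K-r))/6$. They give

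$$\begin{aligned}
I_r&=K\Big(r+\frac1{e^\theta-1}\Big)-\sum_{n=1}^K(K-n)e^{-\theta(n-r)^+}\\
&=\frac K\theta+K\Big(r-\frac K2\Big)+\theta\Big(\frac K{12}+\frac{(K-r)^3-(K-r)}6\Big)+O(\theta^2).
\end{aligned}$$

Summing over $r$,

$$\sum_{r=1}^{K-1}I_r=\frac{K(K-1)}\theta+\frac{K^2(K-1)^2}{24}\,\theta+O(\theta^2).$$

By (3), $m/\theta=\lambda^{-1}\big(1+b/(Km)+O(\varepsilon^{4/3})\big)$. Also $e^{3\lambda b}=1+O(\varepsilon)$. Substituting in (4),

$$\mathcal R_T\le\frac{K-1}{2\Delta}+\frac b{2\Delta m}+\frac{K(K-1)^2\Delta m^2}{12}+O(b).$$

For our choice of $m$, the two middle terms sum to $\Gamma+O(1)$. Finally, $b=\varepsilon^{1/3}\Gamma/c_K$. $\blacksquare$

## Appendix B. Regret Analysis for Algorithm 2

**Proof of Lemma 2.** We work under $\mathbb P_i$ and drop the index $i$ from $x,\ell,\beta$ and $\zeta$. The adversary never examines an unpaid reward. Given the observed history and the queue length, the queued rewards are therefore independent and have their original Bernoulli laws.

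It follows that $\mathbb P_i(X_t=1\mid\mathcal F_{t-1},D)=q+\Delta\xi$, where

$$\xi=\begin{cases}1&\text{if }A_n=i,\ D=b,\\ 1-\eta&\text{if }A_n=i,\ D<b,\\ \eta&\text{if }A_n\ne i,\ D>0,\\ 0&\text{if }A_n\ne i,\ D=0.\end{cases}$$

Let $\Pi$ be the sum of the means of the $D$ queued rewards. Define $x,\ell,\beta$ as the conditional expectations of $\xi,\ D/b,\ \Pi$ given $\mathcal F_{t-1}$. Each value of $X_t$ has conditional probability at least $q$, so these functions are defined on every binary history.

If $D>0$ then $\xi\ge\eta$, and if $D<b$ then $1-\xi\ge\eta$. This proves (a).

Let $J$ be the event that the queue length after round $t$ differs from $D$. Given $\mathcal F_{t-1}$ and $D$, its probability is zero if $\xi\in\{0,1\}$, and at most $\eta\Delta/q$ otherwise. By concavity of $\xi(1-\xi)$,

$$\mathbb P_i(J\mid\mathcal F_{t-1})\le\frac{\Delta\zeta}{q(1-\eta)},\qquad \mathbb P_i(J\mid\mathcal F_t)\le C\Delta\zeta. \tag{5}$$

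Next let $U\in[0,1]$ be a function of the past observations and $D$. Conditionally on $\mathcal F_{t-1}$,

$$|\mathrm{Cov}(U,\xi)|\le\mathbb E_i(\xi-x)^+\le\mathbb E_i[\xi(1-x)]=\zeta .$$

Bayes' rule now gives

$$\big|\mathbb E_i[U\mid\mathcal F_t]-\mathbb E_i[U\mid\mathcal F_{t-1}]\big|\le\Delta\zeta/q. \tag{6}$$

Taking $U=D/b$ and using (5) proves (b) for $j=i$.

The quantity $\beta$ is also the conditional expectation of the unpaid total. Hence

$$\mathsf D_i\beta=\mu_{A_t}-(q+\Delta x)=\Delta(\mathbf 1\{A_t=i\}-x).$$

Outside $J$, the next value of $\Pi$ is $\Pi+\mu_{A_t}-\mu_{A_n}$. This lies in $[0,b]$ and is a function of the past observations and $D$. On $J$, the next value differs from it by at most $1$. By (5) and (6),

$$|\delta\beta-\mathsf D_i\beta|\le Cb\Delta\zeta .$$

This proves (c) for $j=i$.

Replacing $\mathbb P_i$ by $\mathbb P_j$ changes the conditional probability of $X_t=1$ by at most $\Delta$. The drift of $\ell$ then changes by at most $C\Delta^2\zeta\le C\eta\Delta\zeta/b$, and the drift of $\beta$ by at most $Cb\Delta^2\zeta$. This proves (b) and (c) for all $j$. $\blacksquare$

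We now build the second-order potential. Let $f(y)=y^3/3-h^2y$, and set

$$\chi(y)=f\big(\max(-h,\min(y,h))\big),\qquad \psi(y)=f(\max(y,h))-f(h).$$

Then $f(y)=\chi(y)+\psi(y)-\psi(-y)$. The function $\psi$ is convex and nondecreasing, with $\psi'(y)=(y^2-h^2)\mathbf 1\{y>h\}$. Also $|\chi|\le2h^3/3$ and $|\chi'|\le h^2$, and $\chi'$ is $2h$-Lipschitz.

For $z\in\mathbb R^K$ write

$$y_j=z_j-\frac1K\sum_iz_i,\qquad r_{ij}=(z_j-z_i)^+,\qquad w_i=\sum_j\Big(r_{ij}+\frac{r_{ij}^2}2\Big).$$

Let $\sigma$ be the second largest coordinate of $z$ minus the smallest, counting ties with multiplicity. For $\ell\in[0,1]^K$ define

$$F(z)=\frac1{6K}\sum_{i<j}|z_i-z_j|^3+\frac16\sum_jy_j^3,$$

$$G(z,\ell)=h^2\sum_jz_j-F(z)+\kappa\sum_j\psi(y_j)+\kappa\sum_j\ell_j\chi(y_j).$$

As a function of $z$, $G$ is continuously differentiable and piecewise polynomial. Let $e_a$ denote the $a$-th unit vector.

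**Lemma 3.**

*(a) $G(z,\ell)\le Kh^2\min_jz_j+Ch^3-\sigma^3/C$.*

*(b) The first derivatives of $G$ in $z$ are $O((\sigma+h)^2)$. The second derivatives are $O(\sigma+h)$ almost everywhere.*

*(c) Let $\delta^a$ equal $\lambda e_a$ with probability $q$ and $-\lambda e_a$ with probability $p$. Then*
$$\mathbb E\,G(z+\delta^a,e_a)-G(z,e_a)\ge-\frac{\lambda^2}Kw_a-\lambda^3 .$$

**Proof.** We have $(z_a-z_j)|z_a-z_j|=(z_a-z_j)^2-2r_{aj}^2$ and $\sum_j(z_a-z_j)^2=Ky_a^2+\sum_jy_j^2$. These identities give

$$\partial_aF=y_a^2-\frac1K\sum_jr_{aj}^2. \tag{7}$$

The last sum in $G$ is $O(h^3)$, with first derivatives $O(h^2)$ and second derivatives $O(h)$. It therefore suffices to prove (a) and (b) for $G_0=G(\cdot,0)$. If $z_a$ is a largest coordinate, then $y_a\ge0$ and all $r_{aj}$ vanish, so (7) gives

$$\partial_aG_0=(h^2-y_a^2)^+-\frac1{K-1}\sum_{j\ne a}\psi'(y_j). \tag{8}$$

(a) Follow the path $z_j(v)=\min(z_j,\ \min z+v)$ from $v=0$ until it reaches $z$. At $v=0$ we have $G_0=Kh^2\min z$. The moving coordinates are always the largest ones, and each has $y_a\ge v/K$. For $v<\sigma$, at least two coordinates move. By (8), for almost every $v$,

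$$\frac d{dv}G_0(z(v))\le Kh^2\,\mathbf 1\{v\le Kh\}-\frac1K\Big(\frac{v^2}{K^2}-h^2\Big)^+\mathbf 1\{v<\sigma\}.$$

Integrating proves (a).

(b) The bounds are immediate from the definition when $\max z-\min z\le2K(\sigma+h)$. Consider the open region in which $z_a$ is the largest coordinate and $z_a-\min z>K(\sigma+h)$. There $y_a>h$ and $y_j<0$ for all $j\ne a$. By (8), $G_0$ does not depend on $z_a$ in this region. We can therefore lower $z_a$ into the first case without changing $\sigma$ or the derivatives.

(c) Write

$$G(z,e_a)=\Big[h^2\sum_jz_j-F(z)+\kappa f(y_a)\Big]+\kappa\Big[\psi(-y_a)+\sum_{j\ne a}\psi(y_j)\Big].$$

The second bracket is convex and nonincreasing in $z_a$. The step has mean $-\Delta\lambda$, so by Jensen's inequality this bracket does not decrease in expectation.

By (7) and $\partial_ay_a=1/\kappa$, the first bracket has derivative $\frac1K\sum_jr_{aj}^2$ in $z_a$. Its second derivative is $-\frac2K\sum_jr_{aj}$, which is $2$-Lipschitz in $z_a$. By Taylor's theorem, its expected increment is at least

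$$-\frac1K\sum_j\big(\Delta\lambda\,r_{aj}^2+\lambda^2r_{aj}\big)-\lambda^3 .$$

Since $\Delta\le\lambda/2$, this proves (c). $\blacksquare$

**Proof of Theorem 2.** Algorithm 2 does not depend on the player's strategy. By conditioning on the player's random seed, we may assume that the player is deterministic.

Write $\mathbb E=\mathbb E_0$ and $\mathsf D=\mathsf D_0$. Let $L_i$ be the likelihood ratio of the observed history under $\mathbb P_i$ against $\mathbb P_0$. Put

$$z_i=\ln L_i,\qquad M=\min_iL_i,\qquad s=\sum_ix_i,\qquad \zeta=\sum_i\zeta_i,$$

$$\omega=\zeta+\frac{(s-1)^2}K,\qquad W=\omega+\frac1K\sum_ix_iw_i .$$

Each $L_i$ is a martingale that starts at $1$. Hence $M$ is a supermartingale, and $|\delta M|\le C\Delta M$. For $M$ and for the potentials below, a subscript $t$ denotes the value after round $t$.

Let $\bar{\mathcal R}_t$ be the regret of the first $t$ rounds, averaged over the good arm. Let $\alpha_t$ be the expectation of $\sum_{i<j}\min(L_i,L_j)$ after round $t$. The sequence $\alpha_t$ is nonincreasing. Every pair of arms contains an arm other than $A_t$, so

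$$\bar{\mathcal R}_t-\bar{\mathcal R}_{t-1}=\frac\Delta K\,\mathbb E\sum_{j\ne A_t}L_j\ge\frac{\Delta}{K^2}\,\alpha_{t-1}. \tag{9}$$

We may assume that $\bar{\mathcal R}_T\le K/\Delta$, since otherwise the theorem holds. Then (9) gives

$$\Delta^2\,\mathbb E\sum_{n\le T}M\le K^3. \tag{10}$$

Here and below, a summand indexed by $n$ is evaluated before round $n$. In Steps 1–3, $t\le T$ is arbitrary.

*Step 1: conservation of reward.* Since $\beta_i$ starts at $0$ and stays nonnegative, Lemma 2(c) gives

$$\mathbb E_j\sum_{n\le t}\mathbf 1\{A_n=i\}\ge(1-C\varepsilon)\,\mathbb E_j\sum_{n\le t}x_i .$$

Sum over all pairs of arms $i\ne j$, change measure, and use $\varepsilon\bar{\mathcal R}_t\le Kb$. This yields

$$\bar{\mathcal R}_t\ge\frac\Delta K\,\mathbb E\sum_{n\le t}\sum_{i\ne j}x_iL_j-Cb. \tag{11}$$

Let $\beta=\sum_i\beta_i\in[0,Kb]$. Using Lemma 2(c) and $\mathsf DM\le0$, we get

$$\mathsf D(M\beta)\ge Kb\,\mathsf DM+\Delta M(1-s)-Cb\Delta^2M .$$

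Sum over rounds, and use $0\le\mathbb EM_t\le1$ and (10). We obtain

$$\Delta\,\mathbb E\sum_{n\le t}M(1-s)\le Cb. \tag{12}$$

*Step 2: the first-order potential.* Define

$$\varphi(u,v)=\min(u,v)\big(2+|\ln(u/v)|\big),\qquad V=\frac{1-\Delta^2}{2K\Delta}\sum_{i<j}\varphi(L_i,L_j).$$

Then $V_0=(1-\Delta^2)(K-1)/(2\Delta)$.

For all $u,v>0$ we have $\varphi(u,v)\ge v(2+\ln(u/v))$, with equality if $v\le u$. For $r=u/v<1$, this is the elementary inequality $\ln(1/r)\ge2(1-r)/(1+r)$. Consequently, if $L_j\le L_i$, then

$$\mathsf D\varphi(L_i,L_j)\ge-L_j\,\mathrm{kl}(q+\Delta x_j,\ q+\Delta x_i)\ge-L_j\,\frac{2\Delta^2(x_i-x_j)^2}{1-\Delta^2}.$$

Here $\mathrm{kl}$ is the Bernoulli relative entropy, and we used $\mathrm{kl}(u,v)\le(u-v)^2/(2pq)$ for $u,v\in[q,p]$. Summing over pairs,

$$\sum_{i\ne j}x_iL_j+\frac K\Delta\mathsf DV\ge\sum_{i,j}x_i(L_j-L_i)^++\sum_{i<j}\min(L_i,L_j)\big(x_i+x_j-(x_i-x_j)^2\big).$$

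In the first sum on the right, $(L_j-L_i)^+=L_i(e^{r_{ij}}-1)\ge M(r_{ij}+r_{ij}^2/2)$. In the second, the last factor equals $\zeta_i+\zeta_j+2x_ix_j\ge0$. These factors sum to

$$K\zeta+s^2-s=K\omega-(1-s).$$

The right side is therefore at least $KMW-M(1-s)$. Combining this with (11) and (12),

$$\bar{\mathcal R}_t\ge\frac{K-1}{2\Delta}+\Delta\,\mathbb E\sum_{n\le t}MW-\mathbb EV_t-Cb. \tag{13}$$

*Step 3: the second-order potential.* Put $g=G(z,\ell)/(Kh^2)$ and $\Psi=\Gamma e^g$, so that $\Psi_0=\Gamma$. We claim that

$$\mathsf D\Psi\ge-(1+C\eta)\Delta MW-C\Delta^2M. \tag{14}$$

We first find an arm $a$, determined before the round, such that

$$\|x-e_a\|_1\le C\omega,\qquad \|\ell-e_a\|_1\le C\omega/\eta. \tag{15}$$

Round $x$ to a nearest point $\hat x\in\{0,1\}^K$. Then $\|x-\hat x\|_1\le2\zeta$, and Lemma 2(a) gives $\|\ell-\hat x\|_1\le2\zeta/\eta$. If $\hat x$ is a unit vector, take $e_a=\hat x$. Otherwise $|s-1|\ge1-2\zeta$, so $\omega\ge1/(4K)$ and any $a$ satisfies (15).

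The increment $\delta z_i$ equals $\ln(1+\Delta x_i/q)$ if $X_t=1$, and $\ln(1-\Delta x_i/p)$ if $X_t=0$. Both expressions are $C\Delta$-Lipschitz in $x_i$. Their mean, $-\mathrm{kl}(q,q+\Delta x_i)$, is $C\Delta^2$-Lipschitz in $x_i$. At $x=e_a$ the increment is $\delta^a=(2X_t-1)\lambda e_a$, which has the law in Lemma 3(c). By (15),

$$\|\delta z-\delta^a\|_1\le C\Delta\omega,\qquad \big\|\mathbb E[\delta z-\delta^a\mid\mathcal F_{t-1}]\big\|_1\le C\Delta^2\omega. \tag{16}$$

Let $Y=(\sigma+h)+(\sigma+h)^2$. Since $\Delta\le h$, Lemma 3(b) shows that within distance $C\Delta$ of $z$, the gradient of $G(\cdot,e_a)$ has norm at most $CY$ and is $CY$-Lipschitz.

Split the increment of $G$ into four terms:

$$\begin{aligned}
\delta G={}&\big[G(z+\delta^a,e_a)-G(z,e_a)\big]+\big[G(z+\delta z,e_a)-G(z+\delta^a,e_a)\big]\\
&+\kappa\sum_j(\ell_j-\mathbf 1\{j=a\})\big(\chi(y_j+\delta y_j)-\chi(y_j)\big)+\kappa\sum_j\delta\ell_j\,\chi(y_j+\delta y_j).
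\end{aligned}$$

We bound their conditional means in turn.

1. The first mean is at least $-\lambda^2w_a/K-\lambda^3$ by Lemma 3(c). It is also at least $-C\Delta^2Y$ by Taylor's theorem. Average these bounds with weights $x_a$ and $1-x_a\le C\omega$. The mean is then at least $-\lambda^2x_aw_a/K-\lambda^3-C\Delta^2\omega Y$.

2. The second term equals $\nabla_zG(z,e_a)\cdot(\delta z-\delta^a)+O(\Delta^2\omega Y)$. By (16), its mean is $O(\Delta^2\omega Y)$.

3. We have $|\delta y_j|\le C\Delta$ and $|\mathsf Dy_j|\le C\Delta^2$, so $|\mathsf D\chi(y_j)|\le Ch\Delta^2$. By (15), the third mean is $O(\Delta^2\omega h/\eta)=O(\Delta^2\omega\eta)$.

4. We have $\chi(y_j+\delta y_j)=\chi(y_j)+O(h^2\Delta)$. By Lemma 2(b) and $\kappa h^3=3b\Delta$, the fourth mean is at least
$$-\kappa\,\frac{2h^3}3\,(1+C\eta)\,\frac{2\Delta\zeta}b-Ch^2\Delta^2\zeta\ \ge\ -(1+C\eta)\,4\Delta^2\zeta .$$

Adding the four bounds and using $\lambda^2\le(1+C\eta)4\Delta^2$, we get

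$$\mathsf DG\ge-(1+C\eta)\,4\Delta^2W-C\Delta^2\omega Y-C\Delta^3 .$$

By convexity of the exponential,

$$\mathsf D\Psi\ge\Gamma e^g\,\mathsf Dg=\frac{e^g}{4\Delta}\,\mathsf DG .$$

Lemma 3(a) gives $e^g\le M\exp\big(Ch-\sigma^3/(Ch^2)\big)$. Maximizing over $\sigma\ge0$,

$$e^g\le(1+Ch)M,\qquad e^gY\le Ch^{2/3}M\le C\eta M .$$

These inequalities prove (14).

Now sum (14) over rounds, use (10), and substitute in (13). For every $t\le T$,

$$\bar{\mathcal R}_t\ge\frac{K-1}{2\Delta}+(1-C\eta)\Gamma-\mathbb E[V_t+\Psi_t]-Cb. \tag{17}$$

*Step 4: removing the terminal values.* Let $\Lambda=\ln(1/\varepsilon)$. We have $\ln r\le\Lambda+\varepsilon r$ for all $r>0$. Also $\mathbb EL_i=1$ and $\Psi\le CM/\Delta$. So for a constant $C_1$ depending only on $K$,

$$\mathbb E[V_t+\Psi_t]\le\frac{C_1\Lambda\alpha_t}\Delta+Cb. \tag{18}$$

Put $N=\lceil2C_1K^2\Lambda/\Delta^2\rceil$. There are two cases.

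Suppose that $\alpha_{t+N}\ge\alpha_t/2$ for some $0\le t\le T-N$. By (9) and the monotonicity of $\alpha$,

$$\bar{\mathcal R}_T-\bar{\mathcal R}_t\ge\frac{N\Delta\alpha_t}{2K^2}\ge\frac{C_1\Lambda\alpha_t}\Delta .$$

In this case we apply (17) and (18) at this $t$.

Otherwise $\alpha_T\le K^22^{-\lfloor T/N\rfloor}\le K^2\varepsilon^2$, by the assumption on $T$. Then $\Lambda\alpha_T/\Delta\le Cb$, and we apply (17) and (18) at $t=T$.

In both cases,

$$\bar{\mathcal R}_T\ge\frac{K-1}{2\Delta}+(1-C\eta)\Gamma-Cb .$$

Since $\eta\le C\varepsilon^{1/6}$ and $b=\varepsilon^{1/3}\Gamma/c_K$, the theorem follows. $\blacksquare$

**Proof of Corollary 3.** (a) By Theorems 1 and 2, it remains to show that

$$\mathcal R_T^*(1)\ge\frac{K-1}{2\Delta}-Cb .$$

In the undelayed game, $\mathbb P_i(X_t=1\mid\mathcal F_{t-1})=q+\Delta x_i$ with $x_i=\mathbf 1\{A_t=i\}$, so (11) and (12) hold trivially. Step 2 gives (13), in which $W\ge0$. Step 4, with the same $\Lambda$ and without $\Psi$, then gives the required bound.

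(b) Take $\Delta=C'\ln T/\sqrt T$, with $C'$ sufficiently large in terms of $K$. Then $\varepsilon\to0$ and $\ln(1/\varepsilon)\le\ln T$, so (a) applies.

(c) For small $\varepsilon$ and large $T$, Theorems 1 and 2 give

$$B_\gamma\ge(1-C\varepsilon^{1/6})\,c_K\varepsilon^{-1/3}-\frac{\gamma(K-1)}{2\varepsilon}.$$

Choose $\Delta$ so that $\varepsilon^{2/3}=3\gamma(K-1)/(2c_K)$. The right side becomes

$$(1-o(1))\,\tfrac23\,c_K\varepsilon^{-1/3}=(1-o(1))\sqrt{\frac{K(K-1)}{24\gamma}}. \qquad\blacksquare$$
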